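# The Age of Information in a Stable Discrete Time Queue with Rank-Based Scheduling: Stationary Distribution and Tail Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age of information (AoI) of a source that reaches its destination through a slotted single-server queue. The general formula of Kosta, Pappas, Ephremides and Angelakis expresses the AoI distribution through the system time and the peak age of information (PAoI) of the informative packets. These two distributions must then be found separately for each discipline. We first give a finite-horizon form of the formula, with a necessary and sufficient condition for the limit to exist. Our main result then determines all three distributions from the model parameters, through a system of matrix equations. It covers every discipline that serves the packet of least rank, where ranks depend on packet type and attained service and ties are resolved by arrival order. It assumes an infinite buffer, Markovian (in particular renewal) arrivals, i.i.d. packets, and a load below one. For Bernoulli arrivals, no losses and oldest-first ties, we obtain explicit series for the shortest-remaining-processing-time (SRPT) and least-attained-service (LAS) disciplines. In that setting, the AoI tail under SRPT decays geometrically for every service distribution. Its decay rate is the best possible whenever the load is at most $\ln 2$, and this constant cannot be increased.

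## I. Introduction

A destination that monitors a remote source needs its latest update to be recent. The age of information (AoI) measures this by the time since that update was generated [2]. When updates share a server, the AoI depends on the order of service, because a packet that has been overtaken is useless on arrival. Packets that do lower the AoI are called *informative*.

The AoI distribution has been approached in several ways. Inoue et al. [3] expressed it through the system time and the peak age of information (PAoI) of the informative packets. They evaluated the result for first-come-first-served (FCFS) and last-come-first-served (LCFS) queues. Kosta et al. [1] proved the discrete time formula and evaluated it for FCFS, preemptive LCFS and a bufferless link. Other general tools are stochastic hybrid systems [4], Palm calculus [5] and matrix-analytic methods [6]. Recent exact results cover finite FCFS buffers with renewal input [7] and unreliable parallel servers [8]. For static priorities, the mean PAoI is studied in [9].

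Less is known when the scheduler uses packet sizes or attained service. Liu et al. [10] found that size-based disciplines such as shortest remaining processing time (SRPT) give a low AoI. They relied on simulation because exact expressions were not available. The formula of [1], [3] does not supply them, since both of its inputs are conditioned on not being overtaken. For *delay*, Scully et al. [11] analyzed all rank-based disciplines of the M/G/1 queue at once. We know of no such result for the AoI, and of no exact AoI distribution under SRPT or least attained service (LAS).

### A. Contributions

Theorem 1 restates the sample-path formula of [1] as a finite-horizon identity and gives the exact condition for the limit to exist. This step is elementary.

Our main result, Theorem 2, removes the unknown distributions from the general formula. For any rank-based discipline with Markovian arrivals, i.i.d. packets and load below one, it gives the z-transforms of the AoI, the system time and the PAoI from the model parameters. At loads below one, the three systems of [1] are the cases with a single rank.

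For Bernoulli arrivals, no losses and oldest-first ties, Theorems 3 and 4 give explicit series for SRPT and LAS. In the same setting, Theorem 5 finds the exact decay rate of the AoI tail under SRPT, and Proposition 1 shows that this rate is optimal up to the sharp load $\ln 2$.

We use three existing ideas. The first is to view the AoI as the time until the first delivery of a fresh packet, as in [7], [8]. The second is the rank model, with its notions of relevant work and worst future rank [11]. The third is the first-passage matrix of Neuts [12]. The new step is a recursion over ranks for the queue *stopped at the first fresh delivery*. It is needed because the packet that ends the wait is not known in advance.

## II. The AoI Sample Path in a General Setting

Slot $t$ is the interval $(t-1,t]$. Let $u(t)\le t$ be the largest time-stamp received by the integer time $t\ge0$, and let $\Delta_t=t-u(t)$. Packets may be lost or reordered in any way.

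Let $t'_1<t'_2<\cdots$ be the positive times at which $u$ increases, and let $N(\mathcal T)$ count those up to $\mathcal T$. The system time and the PAoI of the $n$th informative packet are $T_n=\Delta_{t'_n}$ and $A_n=\Delta_{t'_n-1}+1$. The wait from time $s$ for a packet generated at or after $s$ is

$$K_s=\inf\{k\ge0:\ u(s+k)\ge s\}.$$

Let $\Delta^\dagger(x)$ and $K^\dagger(x)$ be the limiting frequencies of $\{\Delta_t\le x\}$ and $\{K_s\le x\}$, when they exist.

**Theorem 1.** *On every sample path and for all integers $0\le x\le\mathcal T$,*

$$\sum_{t=1}^{\mathcal T}\mathbb 1_{\{\Delta_t=x\}}=\sum_{n=1}^{N(\mathcal T)}\big(\mathbb 1_{\{T_n\le x\}}-\mathbb 1_{\{A_n\le x\}}\big)+\mathbb 1_{\{\Delta_0<x\}}-\mathbb 1_{\{\Delta_{\mathcal T}<x\}},\tag{1}$$

$$\sum_{t=x}^{\mathcal T}\mathbb 1_{\{\Delta_t\le x\}}=\sum_{s=0}^{\mathcal T-x}\mathbb 1_{\{K_s\le x\}}.\tag{2}$$

*Hence the following are equivalent:*

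1. *$\Delta^\dagger(x)$ exists for all $x$.*
2. *$K^\dagger(x)$ exists for all $x$.*
3. *The sum over $n$ in (1), divided by $\mathcal T$, converges for all $x$.*

*In that case $\Delta^\dagger=K^\dagger$, and the limit in 3 equals $\Delta^\dagger(x)-\Delta^\dagger(x-1)$.*

*Proof.* See Appendix A. ∎

If $N(\mathcal T)/\mathcal T$ and the frequency distributions of $T_n$ and $A_n$ converge, then condition 3 holds, and we recover [1, Theorem 1].

Now let the system be stationary and ergodic, with informative packets at rate $\lambda_e>0$. Write $K=K_0$, and use an asterisk for z-transforms, as in $\Delta^*(z)=\mathbb E z^\Delta$. Theorem 1 gives

$$\Delta^*(z)=\mathbb E z^{K}=\lambda_e\,\frac{T^*(z)-A^*(z)}{1-z}.\tag{3}$$

The last expression is [1, Theorem 2], except that the AoI there is shifted by one slot and so carries an extra factor $z$. The first equality appears in [7], [8].

## III. The Case of a Rank-Based Queue

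*Arrivals.* A stationary, irreducible, positive recurrent Markov chain $J_s$ on a countable set of *phases* has transition matrix $D_0+D_1$. A transition from $J_s$ to $J_{s+1}$ under $D_1$ generates one packet at time $s$, and a transition under $D_0$ generates none. The arrival rate is $\lambda>0$. Every renewal process with finite mean is of this form, with the time since the last arrival as its phase.

*Packets.* Packets have i.i.d. *types* $X=(R_1,\dots,R_S;B)$, independent of the arrivals. A packet consists of $S\ge1$ *tasks* of one slot each, performed in order. Task $j$ has *rank* $R_j$ in a countable set $\mathcal R\subset\mathbb R$. When its last task is served, the packet is delivered if $B=1$. If $B=0$, it is lost or belongs to another source. We assume

$$\Pr(B=1)>0,\qquad \rho=\lambda\,\mathbb E S<1.$$

*Service.* The buffer is infinite, and a packet generated at time $s$ is available from slot $s+1$. In each slot the server picks the packet whose next task has the least rank. Each rank is declared either *oldest-first* or *newest-first*, which resolves ties. Table I gives examples.

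| Discipline | $(R_1,\dots,R_S)$ | Ties |
|---|---|---|
| FCFS | $(0,\dots,0)$ | oldest-first |
| Preemptive LCFS | $(0,\dots,0)$ | newest-first |
| Non-preemptive LCFS | $(1,0,\dots,0)$ | newest-first |
| Shortest job first | $(S,0,\dots,0)$ | either |
| SRPT | $(S,S-1,\dots,1)$ | either |
| LAS | $(1,2,\dots,S)$ | either |
| Preemptive priority, class $k$ | $(k,\dots,k)$ | either |

*Table I. Some rank-based disciplines. Ranks need not be monotone.*

By Loynes' theorem [13], the workload has a unique stationary version. Its idle slots occur infinitely often in both time directions, with frequency $1-\rho$. The schedule within a busy period is a function of the input, so the whole system is stationary and ergodic.

A packet is *fresh* if it is generated at a time $s\ge0$, and *old* otherwise. Thus $K$ is the slot of the first fresh delivery.

### A. Main Result

For an oldest-first rank $q$, put

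$$\mathcal E(q)=\{r\in\mathcal R:r\le q\},\qquad \mathcal L(q)=\{r\in\mathcal R:r<q\}.$$

For a newest-first rank, interchange the two sets. A task of rank $q$ yields to earlier packets with next rank in $\mathcal E(q)$, and to later packets with next rank in $\mathcal L(q)$.

Let $I\subseteq\mathcal R$ be a lower set, meaning that $r\in I$ whenever $r<r'\in I$. For $0\le j\le S$ define

$$v_I(j)=\max\{k\le S-j:\ R_{j+1},\dots,R_{j+k}\in I\},\qquad \delta_I(j)=B\,\mathbb 1_{\{v_I(j)=S-j\}}.$$

We call $v_I(j)$ the *$I$-work* of a packet that has had $j$ tasks served. Write $v_I=v_I(0)$, $\delta_I=\delta_I(0)$ and $M_{k,j}=\max(R_k,\dots,R_j)$.

We give each phase one of two colours, $o$ (old) or $f$ (fresh). Let $\mathbf P_o$ and $\mathbf P_f$ be the diagonal projections on the two colours, and put

$$\mathbf D_k=\begin{pmatrix}D_k&D_k\\0&zD_k\end{pmatrix},\qquad \mathbf H_I=\big(\mathbf P_o+(1-\delta_I)\mathbf P_f\big)\mathbf D_1,$$

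$$\mathbf Q^o=\mathbf P_o\mathbf D_1,\qquad \mathbf Q^f=\mathbf P_f\mathbf D_1,\qquad \mathbf Q^\star=z\,\mathbf P_o\mathbf D_1\mathbf P_f .$$

Expectations in the theorem are over one packet type $X$, and $\mathbf 1$ is a column of ones.

**Theorem 2.** *Consider the queue of this section, and let $0<z<1$. For lower sets $I$, ranks $q$ and $c\in\{o,f,\star\}$, take in turn the entrywise least non-negative solutions $\mathbf W_I$, $\mathbf C_q^c(0)$ and $\mathbf h_q^c$ of*

$$\mathbf W_I=\mathbf D_0+\mathbb E\big[\mathbf H_I\mathbf W_I^{\,v_I}\big],\tag{4}$$

$$\mathbf C_q^c(0)=\mathbf Q^c+\mathbb E\big[\mathbf H_{\mathcal E(q)}\,\mathbf C_q^c(v_{\mathcal E(q)}-1)\big],\tag{5}$$

$$\mathbf h_q^c=\mathbf e\,\mathbf C_q^c(0)+\mathbb E\sum_{j:\,R_j\notin\mathcal E(q)}\Big[\mathbf u_j^o+\big(1-\delta_{\mathcal E(q)}(j)\big)\mathbf u_j^f\Big]\mathbf C_q^c\big(v_{\mathcal E(q)}(j)\big).\tag{6}$$

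*Here $\mathbf C_q^c(-1)=0$ and*

$$\mathbf C_q^c(n)=\sum_{i=0}^n\mathbf W_{\mathcal E(q)}^{\,n-i}\,\mathbf C_q^c(0)\,\mathbf W_{\mathcal L(q)}^{\,i},\tag{7}$$

$$\mathbf u_j^c=\mathbf h^c_{M_{1,j}}\mathbf W_{\mathcal L(M_{2,j})}\cdots\mathbf W_{\mathcal L(M_{j,j})},\qquad \mathbf e=(p,0)\sum_{n\ge0}(\mathbf W_{\mathcal R}\mathbf P_f)^n.\tag{8}$$

*The row vector $p\ge0$ is the unique solution of $pG=p$ and $p\mathbf 1=1-\rho$, where $G$ is the upper left block of $\mathbf W_{\mathcal R}$. Then*

$$\Delta^*(z)=\mathbb E\big[B\,\mathbf u_S^f\big]\mathbf 1,\qquad \lambda_eT^*(z)=\mathbb E\big[B\,\mathbf u_S^\star\big]\mathbf 1.\tag{9}$$

*The rate $\lambda_e$ is the limit of the second expression as $z\uparrow1$, and $A^*(z)=T^*(z)-(1-z)\Delta^*(z)/\lambda_e$.*

*Proof.* See Appendix B. ∎

Each least solution is the limit of iteration from zero. Equations (5) and (6) are linear. Equation (6) is also triangular, since its right side involves only $\mathbf h_r$ with $r\ge q$, and only $r>q$ if $q$ is oldest-first. With $m$ phases, all matrices have order $2m$, although the queue itself may hold any number of packets of each type.

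## IV. Bernoulli Arrivals

From now on $D_0=1-\lambda$ and $D_1=\lambda$. The lower right entry $w_I\in(0,z]$ of $\mathbf W_I$ is the least non-negative root of

$$w=z\,a_I(w),\qquad a_I(y)=1-\lambda+\lambda\,\mathbb E\big[(1-\delta_I)y^{v_I}\big].$$

Let $V_I(t)$ be the total $I$-work at time $t$ of the packets generated before $t$, and let $V_I^*$ be its z-transform. The system is *$I$-clean* at time $t$ if no fresh packet with $B=1$, generated before $t$, is finished or has all its remaining ranks in $I$. Put

$$\Phi_I(y)=\sum_{t\ge0}z^{t+1}\,\mathbb E\big[y^{V_I(t)};\ I\text{-clean at }t\big].$$

A slot is *outside $I$* if it is idle or serves a rank not in $I$. For such a slot $t$, define $\varphi_t$ as follows. If the slot is idle, $\varphi_t=1$. If it serves task $j$ of a fresh packet with $\delta_I(j)=1$, then $\varphi_t=0$. If it serves task $j$ of any other packet, $\varphi_t=y^{v_I(j)}$.

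**Lemma 1.** *For Bernoulli arrivals and $y,z\in(0,1)$,*

$$\Delta^*(z)=\lambda\,\mathbb E\Big[B\,h_{M_{1,S}}\prod_{k=2}^Sw_{\mathcal L(M_{k,S})}\Big],\qquad h_q=\Phi_{\mathcal E(q)}\big(w_{\mathcal L(q)}\big),\tag{10}$$

$$\Big(\frac yz-a_I(y)\Big)\Phi_I(y)=yV_I^*(y)-\sum_{t\ge1}z^t\,\mathbb E\big[1-y\varphi_t;\ K\ge t,\ \text{slot }t\text{ outside }I\big],\tag{11}$$

$$V_I^*(y)=\frac{(1-\rho)(1-y)+\lambda\,\mathbb E\sum_{j:R_j\notin I}\big(1-y^{1+v_I(j)}\big)}{1-\lambda+\lambda\,\mathbb Ey^{v_I}-y}.\tag{12}$$

*The contribution of a type $x$ to (10) is $\mathbb E[z^K;\ \text{the packet delivered in slot }K\text{ has type }x]$.*

*Proof.* See Appendix C. ∎

The left side of (11) vanishes at $y=w_I$. This fact leads to closed forms, and we first use it to recover the three systems of [1]. Write $w=(1-\lambda)z$.

For FCFS with $B\equiv1$, evaluate (11) with $I=\mathcal R$ at $y=w$ and at $y=z$. Then (10) becomes

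$$\Delta^*(z)=S^*(z)\Big[V_{\mathcal R}^*(z)-\frac{(1-\lambda)(1-z)}{1-w}V_{\mathcal R}^*(w)\Big].\tag{13}$$

For a single newest-first rank we have $\mathcal E(q)=\emptyset$, so $h_q=z(1-\Delta^*(z))/(1-z)$. With $B\equiv1$, this gives the preemptive LCFS transform

$$\Delta^*(z)=\frac{\lambda S^*(w)}{(1-\lambda)(1-z)+\lambda S^*(w)}.\tag{14}$$

For geometric service, (13) and (14) are the AoI transforms in [1, Theorems 3 and 4], up to the factor $z$ noted after (3). Taking instead $S\equiv1$ and $\Pr(B=1)=\beta$ gives the bufferless transform $\lambda\beta z/(1-(1-\lambda\beta)z)$.

## V. The SRPT Geo/GI/1 Queue

In Sections V–VIII we take $B\equiv1$, and SRPT and LAS have oldest-first ties. A subscript $r\ge0$ stands for the lower set $\{1,\dots,r\}$. We write $[n]_y=1+y+\dots+y^{n-1}$.

Under SRPT, $a_r=1-\lambda\Pr(S\le r)$ is a constant, so $w_r=a_rz$. Formula (12) reads

$$V_r^*(y)=\frac{1-\lambda\,\mathbb E\min(S,r+1)+\lambda\Pr(S>r)[r+1]_y}{1-g_r(y)},\qquad g_r(y)=\lambda\,\mathbb E\big[[S]_y;\,S\le r\big].\tag{15}$$

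**Theorem 3.** *For the lossless SRPT Geo/GI/1 queue with oldest-first ties and $\rho<1$,*

$$\sum_{x\ge0}\Pr(\Delta>x)z^{x+1}=\sum_{r\ge0}w_0w_1\cdots w_r\Big[V_r^*(w_r)+\Omega_r(w_r)\sum_{i=0}^rw_i^{\,i+1}\Big],\tag{16}$$

*where*

$$\Omega_r(y)=\frac{V_r^*(y)-V_{r+1}^*(y)}{1-y^{r+1}}$$

*is a power series with non-negative coefficients. The average AoI is the value of (16) at $z=1$.*

*Proof.* See Appendix D. ∎

The $r$th term of (16) is divisible by $z^{r+1}$. Each violation probability is therefore a finite sum.

## VI. The LAS Geo/GI/1 Queue

LAS needs no knowledge of packet sizes. Here $w_r$ is the least non-negative root of $w=z\big(1-\lambda+\lambda\Pr(S>r)w^r\big)$, and (12) gives

$$V_r^*(y)=\frac{1-\lambda\,\mathbb E\min(S,r)}{1-\lambda\,\mathbb E\big[[\min(S,r)]_y\big]}.$$

For $q\ge1$ with $\Pr(S\ge q)>0$, define

$$\kappa_q=\frac{\Pr(S=q)}{\Pr(S\ge q)-\Pr(S>q)w_{q-1}},\qquad \theta_q=1-\kappa_q\frac{w_{q-1}-w_q}{1-w_q}.$$

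**Theorem 4.** *For the lossless LAS Geo/GI/1 queue with oldest-first ties, $\rho<1$ and $0<z<1$,*

$$\Delta^*(z)=\sum_{q:\,\Pr(S\ge q)>0}\theta_1\cdots\theta_{q-1}\,\kappa_q\Big[w_{q-1}V_q^*(w_{q-1})-\frac{1-w_{q-1}}{1-w_q}\,w_qV_q^*(w_q)\Big].\tag{17}$$

*Proof.* See Appendix E. ∎

## VII. Non-linear Age Functions

For a non-negative, non-decreasing cost $f$, the time average of $f(\Delta_t)$ is the cost of update delay of [1], [14]. By ergodicity it equals $\mathbb Ef(\Delta)$, which Theorem 2 determines. Whether it is finite depends on the tail of the AoI.

With Bernoulli arrivals, every discipline satisfies $\Pr(\Delta>x)\ge(1-\lambda)^x$, since there may be no arrival at $x$ consecutive times. Under FCFS we have $K>V_{\mathcal R}(0)$, so by (12) even the average AoI is infinite when $\mathbb ES^2=\infty$. SRPT behaves differently.

Let $\zeta_r>1$ be the root of $g_r(y)=1$, with $\zeta_r=\infty$ if $g_r$ is constant.

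**Theorem 5.** *Under the assumptions of Theorem 3,*

$$\limsup_{x\to\infty}\Pr(\Delta>x)^{1/x}=\gamma:=\max\Big\{1-\lambda,\ \sup_{r\ge1}\frac{1-\lambda\Pr(S<r)}{\zeta_r}\Big\}<1.$$

*Hence the average of the cost $e^{\alpha\Delta}-1$, $\alpha>0$, is finite if $e^\alpha\gamma<1$ and infinite if $e^\alpha\gamma>1$.*

*Proof.* See Appendix F. ∎

No moment of $S$ beyond the first is needed. SRPT is known to minimize the average delay [15]. At moderate loads it also attains the best possible decay rate of the AoI tail.

**Proposition 1.** *Under the assumptions of Theorem 3, $\rho\le\ln2$ implies $\gamma=1-\lambda$ for every service distribution. For each $\rho\in(\ln2,1)$ there is a queue with load $\rho$ and $\gamma>1-\lambda$.*

*Proof.* Fix $n\ge1$ and let $y=(1-\lambda\Pr(S<n))/(1-\lambda)\ge1$. We must show $y\le\zeta_n$, that is, $g_n(y)\le1$.

Put $s=\lambda\Pr(S<n)$, $t=\lambda\Pr(S\ge n)$ and $\varepsilon=\rho/n$. Since $s+nt\le\rho<1$,

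$$1-\frac1y=\frac t{1-s}\le\frac{\rho-s}{n(1-s)}\le\varepsilon.$$

For $y\ge1$, the ratio $[k]_y/k$ is non-decreasing in $k$. Therefore

$$g_n(y)\le\varepsilon\,[n]_{1/(1-\varepsilon)}=(1-\varepsilon)^{1-n}-(1-\varepsilon).\tag{18}$$

The right side is at most one if and only if $-(n-1)\ln(1-\varepsilon)-\ln(1-\varepsilon/2)\le\ln2$. The left side of this inequality equals

$$\sum_{k\ge1}\big(n-1+2^{-k}\big)\frac{\varepsilon^k}k\le\Big(n-\frac12\Big)\varepsilon+\Big(n-\frac34\Big)\frac{\varepsilon^2}{2(1-\varepsilon)}\le n\varepsilon\le\ln 2.$$

The middle step uses $(n+\frac14)\varepsilon\le\frac54\ln2<1$.

For the second claim, take $S\equiv n$ and $\lambda=\rho/n$. Then (18) holds with equality. Its right side tends to $e^\rho-1>1$ as $n\to\infty$, so $y>\zeta_n$ for large $n$. ∎

## VIII. Numerical Results

Let $\lambda=0.4$, and let $S$ equal $1$ or $3$ with equal probability, so that $\rho=0.8$. Table II gives the average AoI computed from the formulas above.

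| Discipline | FCFS (13) | Preemptive LCFS (14) | SRPT (16) | LAS (17) |
|---|---|---|---|---|
| Average AoI | 5.735 | 3.676 | 3.977 | 4.194 |

*Table II. Average AoI in slots.*

In this example SRPT and LAS both improve on FCFS, while preemptive LCFS is best. The load exceeds $\ln2$, and Theorem 5 gives $\gamma\approx0.614$ for SRPT, against the lower bound $0.6$.

## IX. Final Remarks

The formula of [1] relates three distributions. For stable rank-based queues with Markovian arrivals and i.i.d. packets, Theorem 2 determines each of them. The general answer is a system of matrix equations, and the matrices are infinite if the arrival process needs infinitely many phases. The explicit series and the tail results require Bernoulli arrivals. We have not treated overloaded queues, processor sharing, or schedulers that discard obsolete packets.

## Appendix A: Proof of Theorem 1

The difference $\mathbb 1_{\{\Delta_t\le x\}}-\mathbb 1_{\{\Delta_{t-1}+1\le x\}}$ is zero unless $t=t'_n$ for some $n$. In that case it equals $\mathbb 1_{\{T_n\le x\}}-\mathbb 1_{\{A_n\le x\}}$. Summing over $1\le t\le\mathcal T$ gives (1).

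Both $K_s\le x$ and $\Delta_{s+x}\le x$ say that $u(s+x)\ge s$, which gives (2). Dividing (1) and (2) by $\mathcal T$ proves the remaining claims. ∎

## Appendix B: Proof of Theorem 2

We identify every quantity as the total weight of a set of paths. All sums have non-negative terms, so they may be rearranged freely.

### Paths and histories

Step $s$ consists of the possible arrival at time $s$ and the slot $s+1$. A *path* is a finite sequence of steps between coloured phases. Each step records either no packet or the type $x$ of a new packet. Its weight is the corresponding entry of $\mathbf D_0$ or of $\Pr(X=x)\mathbf D_1$, and weights multiply along a path. A packet is fresh if its step starts in colour $f$. We arrange total weights as matrices indexed by the first and last state, so concatenation becomes matrix multiplication.

Let $p(i)=\Pr(\text{slot }0\text{ is idle},\,J_0=i)$. A *history* is a path, run from an empty queue, that starts in colour $o$ and has no idle step ending in colour $o$. Its weight has the additional factor $p(i)$, where $i$ is its first phase.

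Consider a history with $a\ge1$ states of colour $o$ followed by $t+1\ge1$ states of colour $f$. It describes the following event of the stationary queue: slot $-a$ is the last idle slot before slot $0$, and steps $-a,\dots,t-1$ are as recorded. By the Markov property, its weight is $z^t$ times the probability of this event. For fixed $t$, these events partition the sample space up to a null set.

We apply the terms *$I$-work* and *$I$-clean* of Section IV to the end of a history.

### Descents

The *$I$-walk* of a path has increment $v_I-1$ at a step with a packet, and $-1$ at any other step. Call a path *$I$-safe* if it has no fresh packet with $\delta_I=1$. An *$I$-descent from $n$* is an $I$-safe path whose walk, started at $n$, first reaches $0$ at its end.

Let $\mathbf W_I$ be the total weight of the $I$-descents from $1$. The walk falls by at most one per step, so the descents from $n$ have weight $\mathbf W_I^n$. Splitting off the first step gives (4).

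From an empty queue, the $\mathcal R$-walk started at $1$ first reaches $0$ at the next idle slot. This has two consequences.

First, the vector $\mathbf e$ in (8) is the weight of the histories that have no fresh delivery and either have no steps or end with an idle step.

Second, $G$ is the transition matrix of the phases at the ends of successive idle slots. Start the queue empty in any phase $i$, and couple it with the stationary queue conditioned on $J_0=i$. The two agree from the first idle slot of the latter. So from every initial phase, the chain with matrix $G$ has limiting frequencies $p/(1-\rho)$ almost surely. This vector is therefore its unique invariant distribution.

### A tagged packet

**Lemma 2.** *Let a packet $P$ be generated at time $s$. Fix $j\le S$, put $q=M_{1,j}$, and let $j_1$ be the last index up to $j$ with $R_{j_1}=q$. Call the following tasks counted:*

- *the $\mathcal E(q)$-work of the earlier packets at time $s$;*
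- *tasks $1,\dots,j_1$ of $P$;*
- *the $\mathcal L(q)$-work of each later packet generated before task $j_1$ is served.*

*From slot $s+1$, the server performs exactly the counted tasks, without idling, and task $j_1$ is the last of them. No other packet present at the end of that slot is served again before task $j$ of $P$.*

*Proof.* Until task $j_1$ is served, the next rank of $P$ is at most $q$. By the definition of $\mathcal E(q)$ and $\mathcal L(q)$, $P$ then has precedence over the first uncounted task of every other packet. So only counted tasks are served.

Conversely, every counted task of another packet has precedence over task $j_1$. Hence task $j_1$ is served last.

After that slot, every other packet has next rank at least $q$, while tasks $j_1+1,\dots,j$ of $P$ have ranks below $q$. ∎

Define

$$\mathbf h_q^c=\sum_{\omega\ \mathcal E(q)\text{-clean}}\operatorname{wt}(\omega)\,\mathbf Q^c\,\mathbf W_{\mathcal L(q)}^{\,V_{\mathcal E(q)}(\omega)},\tag{19}$$

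where $\omega$ ranges over histories, and define $\mathbf u_j^c$ by (8).

**Claim.** *For $c\in\{o,f\}$, consider the histories whose last slot serves task $j$ of a packet of type $x$ and colour $c$, and which have no fresh delivery in an earlier slot. Their total weight is $\Pr(X=x)\,\mathbf u_j^c$, evaluated at $X=x$.*

To prove this, cut such a history just before the step that generates the packet. Let $\omega$ be the first part, $q=M_{1,j}$ and $v=V_{\mathcal E(q)}(\omega)$. The generating step has weight $\Pr(X=x)\mathbf Q^c$ and leaves $v+j_1-1$ counted tasks. By Lemma 2, their number then follows the $\mathcal L(q)$-walk, and it reaches zero exactly when task $j_1$ is served.

Also by Lemma 2, no fresh packet is delivered before that slot if and only if $\omega$ is $\mathcal E(q)$-clean and the steps after the generating step form an $\mathcal L(q)$-safe path. Those steps thus form a descent, with total weight $\mathbf W_{\mathcal L(q)}^{\,v+j_1-1}$. Summing over $\omega$ gives $\Pr(X=x)\,\mathbf h_q^c\mathbf W_{\mathcal L(q)}^{\,j_1-1}$.

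If $j_1<j$, let $q'=M_{j_1+1,j}$, attained last at index $j_2$. The other packets present are not served before task $j$. The same argument, with no earlier work, gives the factor $\mathbf W_{\mathcal L(q')}^{\,j_2-j_1}$. We continue in this way up to task $j$. Since $M_{k,j}=q$ for $k\le j_1$, $M_{k,j}=q'$ for $j_1<k\le j_2$, and so on, the product is (8). This proves the claim.

Take $c=f$, $j=S$ and $B=1$. The histories in the claim are then exactly those that end with the first fresh delivery. Their total weight is $\mathbb Ez^K$, which equals $\Delta^*(z)$ by (3).

The same proof applies to $c=\star$. The generating step then changes the colour, so the packet is generated at time $-1$. It is informative exactly when $B=1$ and it finishes before any fresh delivery. If it finishes in slot $t$, its system time is $t+1$, which accounts for the extra factor $z$ in $\mathbf Q^\star$. By stationarity, the total weight is $\lambda_eT^*(z)$. This proves (9), and the formula for $A^*$ follows from (3).

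### The recursion over ranks

Fix $q$ and put $I=\mathcal E(q)$. Consider the $I$-safe paths whose $I$-walk starts at $n$ and stays non-negative. Multiply the weight of each by $\mathbf Q^c\mathbf W_{\mathcal L(q)}^{\,v}$, where $v$ is the final value of its walk. Let $\mathbf C_q^c(n)$ be the sum.

Cutting a path where its walk first reaches its minimum $i$ gives (7). For $n=0$, the path either has no steps or starts with a packet with $v_I\ge1$, which moves the walk to $v_I-1$. This gives (5).

Now cut each history in (19) after its last slot outside $I$, or at its start if there is no such slot. Every later slot serves a rank in $I$. On the second part, the $I$-work therefore follows the $I$-walk and stays non-negative. Serving a rank in $I$ does not affect cleanliness. So the history is $I$-clean if and only if its first part is $I$-clean and its second part is $I$-safe. There are two cases.

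1. *The first part has no steps or ends with an idle slot.* Its $I$-work is zero. These histories contribute $\mathbf e\,\mathbf C_q^c(0)$.

2. *The first part ends by serving task $j$ of a packet, with $R_j\notin I$.* This task had the least rank, so no other packet has any $I$-work. The $I$-work at the cut is thus $v_I(j)$. The first part is $I$-clean exactly when there is no earlier fresh delivery and the packet is either old or has $\delta_I(j)=0$. By the claim, these histories contribute the sum in (6).

Hence (6) holds.

### Minimality

Each decomposition above expresses a path through strictly shorter paths of the same kind. For (4) these are descents. For (5), with the $\mathbf W_I$ fixed, they are the paths that define $\mathbf C_q^c(0)$. For (6), with the $\mathbf W_I$ and $\mathbf C_q^c$ fixed, they are the histories $\omega$ in (19).

By induction on $n$, the $n$th iterate from zero dominates the contribution of the paths with fewer than $n$ steps. Every iterate is also dominated by every non-negative solution. Since the path sums are solutions, they are the least ones, and the iterates converge to them. ∎

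## Appendix C: Proof of Lemma 1

With one phase, (19) gives $\mathbf h_q^f=(0,\lambda h_q)$. Then (9) becomes (10). The statement about types is the claim in Appendix B.

Let $Z_t=y^{V_I(t)}\mathbb 1_{\{I\text{-clean at }t\}}$. Let $\xi_t=(1-\delta_I)y^{v_I}$ if a packet is generated at time $t\ge 0$, and $\xi_t=1$ otherwise. Then $\xi_t$ is independent of $Z_t$ and has mean $a_I(y)$.

If slot $t+1$ serves a rank in $I$, then $yZ_{t+1}=Z_t\xi_t$. Otherwise there is no $I$-work, so $Z_t\xi_t=\mathbb 1_{\{K>t\}}$ and $Z_{t+1}=\mathbb 1_{\{K>t\}}\varphi_{t+1}$. In both cases,

$$yZ_{t+1}=Z_t\xi_t-(1-y\varphi_{t+1})\,\mathbb 1_{\{K>t,\ \text{slot }t+1\text{ outside }I\}}.$$

Multiply by $z^{t+1}$, take expectations and sum over $t\ge0$. Since $\mathbb EZ_0=V_I^*(y)$, this gives (11).

The same identity holds when every packet is treated as old, with $Z_t=y^{V_I(t)}$ and no condition on $K$. This process is stationary. A slot is idle with probability $1-\rho$, and it serves task $j$ of a packet of type $x$ with probability $\lambda\Pr(X=x)$. Taking expectations gives (12). ∎

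## Appendix D: Proof of Theorem 3

Let $\Gamma_r$ be the sum over $t\ge1$ of $z^t\Pr(K\ge t,\ \text{slot }t\text{ is outside }\{1,\dots,r\})$. Define $O_q$ and $F_q$ in the same way for slots that serve an old or a fresh task of rank $q$. Then $\Gamma_r=\Gamma_{r+1}+O_{r+1}+F_{r+1}$, and $\Gamma_0$ is the left side of (16).

Apply (11) with $I=\{1,\dots,r\}$ and $y=w_r$. A slot of rank $r+1$ has $\varphi_t=w_r^{\,r}$ if the packet is old, and $\varphi_t=0$ if it is fresh. Every other slot outside $I$ has $\varphi_t=1$. Thus

$$w_rV_r^*(w_r)=(1-w_r)\Gamma_{r+1}+(1-w_r^{\,r+1})O_{r+1}+F_{r+1}.$$

Eliminating $F_{r+1}$ gives $\Gamma_r=w_r\big[\Gamma_{r+1}+V_r^*(w_r)+w_r^{\,r}O_{r+1}\big]$. Since $\Gamma_r\le z/(1-z)$ and $w_r\le z$, iteration yields

$$\Gamma_0=\sum_{r\ge0}w_0\cdots w_r\big[V_r^*(w_r)+w_r^{\,r}O_{r+1}\big].\tag{20}$$

It remains to find $O_{r+1}$. Let $N_m$ be the number of old packets with $m+1$ remaining tasks at time $0$, so that $V_{m+1}(0)=V_m(0)+(m+1)N_m$. Number them $i=0,\dots,N_m-1$, starting from the oldest.

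The next task of packet $i$ is served before any fresh delivery exactly when no fresh packet of size at most $m$ is generated at times $0,\dots,n-1$, where $n=V_m(0)+i(m+1)+1$. It is then served in slot $n$, so its weight is $w_m^{\,n}$. Each following task, of rank $k+1$, needs one more step with no arrival of size at most $k$, and contributes a factor $w_k$. Moreover,

$$\mathbb E\sum_{i=0}^{N_m-1}y^{V_m(0)+i(m+1)}=\Omega_m(y),\tag{21}$$

which also shows that $\Omega_m$ has non-negative coefficients. Hence

$$O_{r+1}=\sum_{m\ge r}\Omega_m(w_m)\,w_r\cdots w_m.$$

Substituting this into (20) and exchanging the sums gives (16). The average AoI follows by monotone convergence as $z\uparrow1$. ∎

## Appendix E: Proof of Theorem 4

Define $\Gamma_q$ as in Appendix D, now for LAS. Let $d_q=\mathbb E[z^K;\ \text{the packet delivered in slot }K\text{ has size}>q]$.

In a slot outside $\{1,\dots,q\}$, we have $\varphi_t=0$ if a fresh packet finishes, and $\varphi_t=1$ otherwise. The right side of (11) is therefore

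$$yV_q^*(y)-(1-y)\Gamma_q-y\,d_q.$$

It vanishes at $y=w_q$, so $\Gamma_q=w_q\big(V_q^*(w_q)-d_q\big)/(1-w_q)$.

At $y=w_{q-1}$, the left side of (11) equals

$$\big(a_{q-1}(y)-a_q(y)\big)h_q=\lambda y^{q-1}\big(\Pr(S\ge q)-\Pr(S>q)y\big)h_q.$$

By Lemma 1, $d_{q-1}-d_q=\lambda\Pr(S=q)\,h_q\,w_{q-1}^{\,q-1}$. Combining these relations gives

$$d_{q-1}=\theta_qd_q+\kappa_q\Big[w_{q-1}V_q^*(w_{q-1})-\frac{1-w_{q-1}}{1-w_q}\,w_qV_q^*(w_q)\Big].$$

Since $a_q\le a_{q-1}$ on $[0,1]$, we have $w_q\le w_{q-1}<1$. Together with $0\le\kappa_q\le1$, this gives $0<\theta_q\le1$. Finally $d_0=\Delta^*(z)$ and $d_q\to0$, so iteration gives (17). ∎

## Appendix F: Proof of Theorem 5

Both sides of (16) are power series with non-negative coefficients. They therefore agree, as elements of $[0,\infty]$, at every $z>0$. We show that the radius of convergence is $1/\gamma$.

By (15), for $y>0$ the series $V_r^*(y)$ is finite exactly when $y<\zeta_r$. The $\zeta_r$ are non-increasing, and they exceed one because $g_r(1)\le\rho<1$. Also $a_r\downarrow1-\lambda$. Each ratio $a_{r-1}/\zeta_r$ is below one, and their limit superior is at most $1-\lambda$. Hence $\gamma<1$.

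*Convergence.* Let $z<1/\gamma$. Then $w_r<\zeta_{r+1}\le\zeta_r$ for every $r$, so each term of (16) is finite. For some $\theta<1$ and all large $r$, we have $w_r\le\theta$. For these $r$, $V_r^*(w_r)\le1$ and $\Omega_r(w_r)\le1/(1-\theta)$. The sums $\sum_{i\le r}w_i^{\,i+1}$ are bounded, and the products $w_0\cdots w_r$ decay geometrically. So (16) converges.

*Divergence.* Let $z>1/\gamma$. There are two cases.

If $(1-\lambda)z>1$, then all $w_r>1$. Since $V_r^*(w_r)\ge\Pr(V_r(0)=0)\ge1-\rho$, the series diverges.

Otherwise $y=w_r>\zeta_{r+1}>1$ for some $r$. By (21), the $r$th bracket in (16) is then at least

$$\mathbb E\Big[y^{V_r(0)}+\frac{y^{r+1}}{y^{r+1}-1}\big(y^{V_{r+1}(0)}-y^{V_r(0)}\big)\Big]\ge V_{r+1}^*(y)=\infty.$$

The Cauchy–Hadamard formula now gives the limit superior. The statement on exponential costs follows from

$$\mathbb E\big[e^{\alpha\Delta}-1\big]=(e^\alpha-1)\sum_{x\ge0}e^{\alpha x}\Pr(\Delta>x).\qquad∎$$
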